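\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}

\title{Among Generalized Linear Bandits,\\ Thompson Sampling Solves Only the Rank-One Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trinh et al.\ (2019) solved Bernoulli rank-one bandits by reducing them to unimodal bandits and running Thompson Sampling locally. We determine how far this success extends. Among multiplicative Bernoulli bandits and Gaussian linear bandits with an intercept, whose arms are the vertices of a polytope, Thompson Sampling is asymptotically optimal on every instance if and only if the polytope is a product of simplices. For Bernoulli rewards these are exactly the rank-one matrix and tensor models. Among logistic bandits, only the unstructured model qualifies. The same models are the only ones for which a unimodal reduction loses nothing. We also show that on general logistic and multiplicative bandits Thompson Sampling need not have a regret constant. With a Gaussian prior, its realized regret divided by $\ln T$ can oscillate forever by an arbitrarily large factor, with positive probability. Its expected regret can change by an arbitrarily large factor between two log-concave priors of full support.
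\end{abstract}

\section{Introduction}

We consider \emph{generalized linear bandits} (Filippi et al., 2010) and ask on which of them Thompson Sampling (TS) explores optimally. Think of a retailer who builds an offer from a product and a banner, each of which multiplies the probability of a purchase by an unknown factor. If all pairs are allowed, this is the rank-one bandit of Katariya et al.\ (2017a,b). Trinh et al.\ (2019) showed that it is then optimal to explore only the offers that differ from the best one in a single attribute, and that a local version of TS does so. Now suppose that some pairs are forbidden, or that an offer is a bundle of two products out of ten. The model is still multiplicative, and one may hope that local exploration, or TS with a prior on the factors, is still optimal.

To formalize this, take at least two and finitely many arms $a$, with distinct features $x_a$ spanning $\R^d$. Arm $a$ has score $z_a=x_a\cdot\theta$ and mean $\mu_a=m(z_a)$. We treat three reward models:
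\begin{itemize}
\item \emph{multiplicative}: Bernoulli rewards, $m(z)=e^z$ on $J=(-\infty,0)$;
\item \emph{logistic}: Bernoulli rewards, $m(z)=1/(1+e^{-z})$ on $J=\R$;
\item \emph{Gaussian}: unit-variance Gaussian rewards, $m(z)=z$ on $J=\R$.
\end{itemize}
The parameter set is $\Theta=\{\theta: x_a\cdot\theta\in J\text{ for all }a\}$. An \emph{instance} is a $\theta\in\Theta$ with a unique best arm $\star$. We write $\kl$ for the relative entropy as a function of the two means, and for $a\ne\star$ we set
\[
\Delta_a=\mu_\star-\mu_a,\qquad D_a=z_\star-z_a,\qquad \kappa_a=\kl(\mu_a,\mu_\star).
\]
The learner selects arm $K(t)$ in round $t$, and $N_a(t)$ counts the selections of $a$ up to round $t$. The realized regret is $\widehat R(T)=\sum_{a\ne\star}\Delta_aN_a(T)$ and the regret is $R(T)=\bE[\widehat R(T)]$.

The best arm gives no information on the perturbations of $\theta$ that lie in $\cE=\{h:x_\star\cdot h=0\}$. For $a\neq\star$ and $h\in\cE$, let $q_a(h)=x_a\cdot h/D_a$ and
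\[
P_a=\{h\in\cE:\ q_a(h)=1,\ q_b(h)\le1\text{ for all }b\ne\star\}.
\]
Thus $P_a$ is the set of such perturbations under which $a$ ties with $\star$ for first place. For an allocation $\eta=(\eta_a)_{a\ne\star}\ge0$, define
\[
\Phi_\eta(h)=\sum_{b:\,\eta_b>0}\eta_b\,\kl\big(\mu_b,m(z_b+x_b\cdot h)\big),\qquad I_a(\eta)=\inf_{h\in P_a}\Phi_\eta(h).
\]
A term is $+\infty$ if its score is outside $J$, and $\inf\emptyset=+\infty$. In all three models $\Phi_\eta$ is convex and $\Phi_\eta(0)=0$. We call $\eta$ \emph{feasible} if $I_a(\eta)\ge1$ for all $a\ne\star$. By Lemma~\ref{lem:basic} in the appendix, the lower bound of Graves and Lai (1997), as given by Combes et al.\ (2017, Theorem 1), takes the following form.

\begin{proposition}
If an algorithm has regret $o(T^\alpha)$ for all $\alpha>0$ and all $\theta\in\Theta$, then on every instance
\[
\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ \ge\ c^\star(\theta):=\min\Big\{\sum_{a\ne\star}\Delta_a\eta_a:\ \eta\text{ feasible}\Big\}.
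\]
\end{proposition}

We call an algorithm \emph{optimal at $\theta$} if $\limsup R(T)/\ln T\le c^\star(\theta)$. TS is optimal for unstructured Bernoulli bandits (Kaufmann et al., 2012; Agrawal and Goyal, 2013a), whereas Lattimore and Szepesv\'ari (2017) gave a linear bandit on which they argue that it is not. Where is the boundary, and what does TS do beyond it?

\paragraph{Contributions} Our main result, Theorem~\ref{thm:main}, locates the boundary exactly for models with an intercept. Both TS and the unimodal reduction of Trinh et al.\ are optimal on the rank-one models, on their additive Gaussian analogues and on unstructured bandits. In every other such model, both fail on an open set of instances. Our second result, Theorem~\ref{thm:none}, shows that in general the limit of $\widehat R(T)/\ln T$ need not exist, and that the prior can affect the leading term of $R(T)$. Both rest on a description of the trajectories of TS: a suboptimal arm is played only when its own constraint in the lower bound is tight.

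\paragraph{Outline} Section~\ref{sec:rank} places rank-one bandits among generalized linear bandits. Section~\ref{sec:analysis} states the theorems and proves the first. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:examples} proves the second theorem. Technical lemmas are proved in the appendix.

\section{Rank-One Bandits among Generalized Linear Bandits}\label{sec:rank}

\begin{definition}
A model is \emph{affine} if $x_a=(1,p_a)$, where the $p_a$ are the vertices of an $n$-dimensional polytope $Q\subset\R^n$. It is \emph{factorial} if moreover $Q$ is affinely isomorphic to a product of simplices of positive dimension, called its factors.
\end{definition}

In other words, an affine model has an intercept, and each of its arms is the unique best arm for some parameter. In an affine model we put $y_a=p_a-p_\star$ and identify $\cE$ with $\R^n$, so that $q_a$ is the vector $y_a/D_a$.

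In a factorial model an arm is a tuple of levels $(a_1,\dots,a_p)$, and the possible scores are the sums $\sum_i\theta_{i,a_i}$. With multiplicative rewards, the means then range over the rank-one tensors with entries in $(0,1)$. The case $p=2$ is the rank-one bandit, and $p=1$ is the unstructured bandit.

\subsection{Affine Models are Unimodal}

An instance is unimodal with respect to a graph $G$ on the arms if every arm is joined to $\star$ by a path of strictly increasing means. The optimal constant for this structure is
\[
c_G(\theta)=\sum_{a\text{ adjacent to }\star\text{ in }G}\Delta_a/\kappa_a
\]
(Combes and Proutiere, 2014). For Bernoulli rewards, Unimodal Thompson Sampling attains it (Trinh et al., 2019).

As the simplex method shows, all instances of an affine model are unimodal with respect to the graph of $Q$. We write $c_Q$ for the corresponding constant, and ``neighbor'' refers to this graph. No other graph does better. Indeed, for each edge of $Q$ there is an instance in which its endpoints are the best and the strictly second best arm. So a graph $G$ that makes all instances unimodal contains this edge, and $c_G\ge c_Q$.

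\subsection{When the Reduction Loses Nothing}

For Bernoulli matrices, the next result is the lower bound of Katariya et al.\ (2017a) as used by Trinh et al.

\begin{proposition}\label{prop:lossless}
In a factorial model, $c^\star\ge c_Q$ on every instance if the rewards are multiplicative or Gaussian, or if there is a single factor.
\end{proposition}

\begin{proof}
A neighbor $b$ of $\star$ differs from it in one level. Write $b\preceq a$ if arm $a$ uses this level. Let $h^b$ raise the score of this level by $D_b$, so that $h^b\in P_b$. For feasible $\eta$, multiply $\Phi_\eta(h^b)\ge1$ by $\Delta_b/\kappa_b$ and sum over $b$:
\[
c_Q\le\sum_{a\neq\star}\eta_a\sum_{b\preceq a}\frac{\Delta_b}{\kappa_b}\,\kl\big(\mu_a,m(z_a+D_b)\big).
\]
It suffices to bound the inner sum by $\Delta_a$. It equals $\Delta_a$ for Gaussian rewards and for a single factor. For multiplicative rewards put $r_b=e^{-D_b}$. Joint convexity gives $\kl(\alpha p,\alpha q)\le\alpha\,\kl(p,q)$ for $\alpha\in[0,1]$, so the inner sum is at most
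\[
\mu_\star\sum_{b\preceq a}(1-r_b)\prod_{b'\preceq a,\ b'\ne b}r_{b'}\ \le\ \mu_\star\Big(1-\prod_{b\preceq a}r_b\Big)=\Delta_a .
\]
The inequality compares the probabilities of exactly one and of at least one failure in independent trials.
\end{proof}

\section{Analysis of Thompson Sampling}\label{sec:analysis}

\subsection{The Algorithm and its Trajectories}

A prior is \emph{admissible} if it has a positive log-concave density $\pi$ on $\Theta$ with $\pi(\lambda)\le Ce^{-c\|\lambda\|^2}$ for some $c,C>0$. Nondegenerate Gaussians restricted to $\Theta$ are admissible, and so are all posteriors of admissible priors. Let $\Pi_t$ be the posterior after $t$ rounds. TS draws $\lambda(t+1)\sim\Pi_t$ and plays
\[
K(t+1)=\arg\max_a\ x_a\cdot\lambda(t+1).
\]
It uses no graph, no forced exploration and no inflation of the posterior. Let $\eta(t)=(N_a(t)/\ln t)_{a\ne\star}$ and $\Gamma_a=113/\Delta_a^2$. The following lemma is proved in Appendix~\ref{app:law}.

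\begin{lemma}\label{lem:law}
Fix an instance of any model and an admissible prior.
\begin{enumerate}
\item[(a)] There is an integrable random variable $W$ with $N_a(t)\le\Gamma_a\ln t+W$ for all $t\ge1$ and $a\ne\star$.
\item[(b)] For every $\epsilon>0$, almost surely for all large $t$,
\begin{equation}\label{eq:law}
\min_{a\ne\star}I_a(\eta(t))\ge1-\epsilon,\qquad\text{and}\qquad I_a(\eta(t))\le1+\epsilon\ \text{ if }K(t+1)=a\ne\star .
\end{equation}
\end{enumerate}
\end{lemma}

The $I_a$ are continuous (Lemma~\ref{lem:basic}). Hence, almost surely, every limit point $\eta$ of the bounded sequence $\eta(t)$ is feasible, and $I_a(\eta)=1$ if the limit is taken along rounds with $K(t+1)=a$.

\begin{corollary}\label{cor:local}
Almost surely $\limsup\eta_a(t)\le1/\kappa_a$ for all $a\ne\star$. In an affine model, suboptimal arms that are not neighbors of $\star$ are almost surely played finitely often, and $\limsup R(T)/\ln T\le c_Q$.
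\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:law} and $I_a(\eta)\ge\kappa_a\eta_a$.

Suppose that a non-neighbor $a$ is played infinitely often. Then some feasible $\eta$ and some $h\in P_a$ satisfy $\Phi_\eta(h)=1$. The best arms under $\theta+h$ form a face of $Q$ that contains $\star$ and $a$. This face is not an edge, so it contains two neighbors $b,b'$ of $\star$. By Lemma~\ref{lem:basic}(ii), $h$ minimizes $\Phi_\eta$ on both hyperplanes $\{q_b=1\}$ and $\{q_{b'}=1\}$. Since $q_b$ and $q_{b'}$ are linearly independent, $\nabla\Phi_\eta(h)=0$. By convexity $h$ is a global minimizer, which contradicts $\Phi_\eta(0)=0$.

The regret bound follows from Lemma~\ref{lem:law}(a) and the reverse Fatou lemma.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Consider an affine model.
\begin{enumerate}
\item[(i)] Suppose that it is factorial with multiplicative or Gaussian rewards, or that $Q$ is a simplex. Then, for every admissible prior and every instance, TS satisfies
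\[
\lim_{T\to\infty}R(T)/\ln T=c^\star(\theta)=c_Q(\theta).
\]
\item[(ii)] In every other case, there is a nonempty open set of instances on which TS satisfies
\[
c^\star(\theta)<\limsup_{T\to\infty}R(T)/\ln T\le c_G(\theta)
\]
for every admissible prior and every graph $G$ that makes all instances unimodal.
\end{enumerate}
\end{theorem}

For example, bundles of two products out of ten fall under (ii), because their polytope has dimension $9$ and vertices of degree $16$. So does the $2\times2$ table with a logistic link.

The second theorem concerns general features, without an intercept.

\begin{theorem}\label{thm:none}
Let the rewards be logistic or multiplicative, and let $\Lambda>1$.
\begin{enumerate}
\item[(i)] There is an instance with $8$ arms in dimension $4$ on which, for every admissible prior, TS satisfies with positive probability
\[
\limsup_{T\to\infty}\widehat R(T)/\ln T\ \ge\ \Lambda\liminf_{T\to\infty}\widehat R(T)/\ln T\ >\ 0 .
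\]
This probability is arbitrarily close to one for suitable admissible priors.
\item[(ii)] There are an instance with $6$ arms in dimension $3$ and $r>0$ such that, for every admissible prior, the events $\{\limsup\widehat R(T)/\ln T\le r\}$ and $\{\liminf\widehat R(T)/\ln T\ge\Lambda r\}$ both have positive probability. Moreover, $\limsup R(T)/\ln T\le r$ for one admissible prior and $\liminf R(T)/\ln T\ge\Lambda r$ for another.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Since the limit points of $\eta(t)$ are feasible, Fatou's lemma gives $\liminf R(T)/\ln T\ge c^\star$. Part (i) now follows from Proposition~\ref{prop:lossless} and Corollary~\ref{cor:local}. The corollary also gives the upper bound in (ii). It remains to find an open set of instances on which TS is not optimal.

\paragraph{Small gaps} Fix a vertex $\star$ and a linear form $c$ with $c(y_a)>0$ for all $a\ne\star$. With $\bar q_a=y_a/c(y_a)$, let
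\[
\cW(c)=\Big\{w\ge0:\ \sum_{b\neq\star}w_b(\bar q_b\cdot h)^2\ge\max_{a\neq\star}(\bar q_a\cdot h)^2\text{ for all }h\in\R^n\Big\}.
\]
When the score gaps are small and proportional to $c(y_a)$, the lower bound amounts to minimizing $\sum_aw_a/c(y_a)$ over $\cW(c)$, while TS in effect minimizes $\sum_aw_a$. The next lemma, proved in Appendix~\ref{app:small}, gives the precise statement that we need. Let $O_r$ be the open set of instances with best arm $\star$ such that $|z_\star+1|<r$ and $D_a=\delta c'(y_a)$ for some $0<\delta<r$ and some linear form with $\|c'-c\|<r$.

\begin{lemma}\label{lem:small}
Suppose that for every $r>0$, TS with some admissible prior is optimal at some instance of $O_r$. Then some minimizer $w$ of $\sum_aw_a/c(y_a)$ over $\cW(c)$ satisfies $\sum_aw_a\le n$.
\end{lemma}

\paragraph{A geometric obstruction} Let $F$ be a $j$-dimensional face of $Q$, let $v$ be a vertex of $F$, and put $y_a=p_a-p_v$. Let $c$ be a linear form on the span of $F-p_v$ with $c(y_a)>0$ for the other vertices $a$ of $F$. Choose vertices $b_1,\dots,b_j$ of $F$ such that the $y_{b_k}$ form a basis of this span. Write $y_a=\sum_k\alpha_{ak}y_{b_k}$ and $c_k=c(y_{b_k})$.

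We call the basis \emph{dominant} for $c$ if $\sum_k\alpha_{ak}^2c_k^2<c(y_a)^2$ for all vertices $a\notin\{v,b_1,\dots,b_j\}$ of $F$. We call $F$ \emph{defective} if for some $v$, some $c$, some dominant basis and some vertex $a$ of $F$,
\begin{equation}\label{eq:defect}
\sum_k(\alpha_{ak}^2-\alpha_{ak})\,c_k>0 .
\end{equation}

\begin{lemma}\label{lem:geometry}
If $Q$ is not affinely isomorphic to a product of simplices, then $Q$ is defective.
\end{lemma}

This is proved in Appendix~\ref{app:geometry}.

\paragraph{Models that are not factorial} Take $v=\star$, $c$, a dominant basis and a vertex $a$ as given by Lemma~\ref{lem:geometry}. We show that the conclusion of Lemma~\ref{lem:small} fails. Some $O_r$ is then the required open set.

Choose coordinates in which the $\bar q_{b_k}$ are the standard basis vectors. Then $\bar q_b$ has coordinates $\bar q_{bk}=\alpha_{bk}c_k/c(y_b)$, and dominance means that $\|\bar q_b\|<1$ outside the basis. Put $H(w)=\sum_bw_b\bar q_b\bar q_b^\top$. We have $w\in\cW(c)$ if and only if $H(w)$ is invertible and $\bar q_b^\top H(w)^{-1}\bar q_b\le1$ for all $b$. For such $w$ the diagonal entries of $H(w)$ are at least $1$, so
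\[
n\le\operatorname{tr}H(w)=\sum_bw_b\|\bar q_b\|^2 .
\]
Hence the only $w\in\cW(c)$ with $\sum_bw_b\le n$ is the indicator $w^0$ of the basis.

Now give weight $\tau$ to $a$ and weight $1-\tau\bar q_{ak}^2$ to $b_k$. Then $H$ is the identity plus $\tau$ times a matrix with zero diagonal, so $(H^{-1})_{kk}=1+O(\tau^2)$. The other constraints remain strict for small $\tau$. After multiplication by $1+O(\tau^2)$, these weights belong to $\cW(c)$. Their cost exceeds that of $w^0$ by
\[
\tau\Big(\frac1{c(y_a)}-\sum_k\frac{\bar q_{ak}^2}{c_k}\Big)+O(\tau^2)=-\frac{\tau}{c(y_a)^2}\sum_k(\alpha_{ak}^2-\alpha_{ak})c_k+O(\tau^2).
\]
By \eqref{eq:defect} this is negative for small $\tau>0$, so $w^0$ is not a minimizer.

\paragraph{Logistic models with at least two factors} By Corollary~\ref{cor:local}, a limit point $\eta$ of $\eta(t)$ is supported on the neighbors of $\star$. With $h^b$ as in Proposition~\ref{prop:lossless}, feasibility gives $\kappa_b\eta_b=\Phi_\eta(h^b)\ge1$. Hence $\liminf R(T)/\ln T\ge c_Q$, and it suffices to show that $c^\star<c_Q$ on an open set.

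Take neighbors $b,b'$ that change different factors, and let $a$ be the arm that makes both changes. For large $D$, consider the instances with $z_\star\in(2D,2D+1)$ and $D_b,D_{b'}\in(D,D+1)$. Then $z_a\in(-2,1)$, $\Delta_b=O(e^{-D})$ and $\Delta_b/\kappa_b=(1+o(1))/D$, and likewise for $b'$. Give every other neighbor $b''$ the weight $1/\kappa_{b''}$, and set
\[
\eta_a=\frac{3}{2(1-\mu_a)D},\qquad \eta_b=\frac1{\kl(\mu_b,m(3D/4))}=O(e^{3D/4}),
\]
with $\eta_{b'}$ defined like $\eta_b$.

On $P_b$, the arms $a$ and $b'$ have a common score $\zeta$. If $\zeta\le3D/4$, the term of $b'$ in $\Phi_\eta$ is at least $1$. Otherwise the term of $a$ is at least $\eta_a((1-\mu_a)\zeta-\ln2)\ge9/8-o(1)$. The case of $P_{b'}$ is symmetric. For every arm $a'\neq\star$, the set $P_{a'}$ is contained in that of a neighbor, so $\eta$ is feasible. The arms $a,b,b'$ cost at most $(3/2+o(1))/D$, whereas $b$ and $b'$ contribute $(2+o(1))/D$ to $c_Q$. \qed

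\section{Related Work on Thompson Sampling with Structure}\label{sec:related}

For independent arms, the regret constant of TS is known in expectation (Kaufmann et al., 2012; Agrawal and Goyal, 2013a) and along trajectories (Fan and Glynn, 2022). Like Trinh et al., we follow Kaufmann et al.\ in first showing that the best arm is drawn often enough. Mazumdar et al.\ (2020) exploit log-concave posteriors for independent arms. Honda and Takemura (2014) showed that the prior matters for Gaussian arms of unknown variance. There a poor prior causes polynomial regret, whereas in Theorem~\ref{thm:none} every admissible prior gives logarithmic regret.

The closest predecessor of Lemma~\ref{lem:law} is due to Gopalan et al.\ (2014). For finitely supported priors, they bound the number of suboptimal plays with high probability by an optimization over paths of play counts, in which an arm is dropped once its alternatives have accumulated divergence $\ln T$. They leave continuous priors open. The usual frequentist analyses of linear and generalized linear TS inflate the posterior and give worst-case bounds (Agrawal and Goyal, 2013b; Abeille and Lazaric, 2017).

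Lattimore and Szepesv\'ari (2017) attain $c^\star$ in Gaussian linear bandits and give the three-arm counterexample mentioned above. Wang (2026) proves that a profile-likelihood variant of TS attains the unimodal constant on a line, almost surely. Liu et al.\ (2026) relate the allocation of LinUCB under small gaps to D-optimal designs. Our small-gap argument uses two standard tools of that subject, the trace argument of Kiefer and Wolfowitz (1960) and the log-determinant potential (Abbasi-Yadkori et al., 2011). None of these works classifies the structures on which TS is optimal.

When the $I_a$ are linear, \eqref{eq:law} is an approximate Skorokhod problem in an orthant. Such problems can have several solutions (Bernard and El Kharroubi, 1991). The cycle that we use below is of that kind, and it resembles Shapley's (1964) cycle for fictitious play. Our task is to realize it in a smooth bandit model with a prior of full support.

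\section{Instances without a Regret Constant}\label{sec:examples}

We first show that TS can start from a lopsided allocation and obey \eqref{eq:law} from then on. The proof is in Appendix~\ref{app:law}.

\begin{lemma}\label{lem:start}
Let the rewards be Bernoulli, let $j\ne\star$ be the unique best arm for some parameter, and let $M,\epsilon>0$. For every admissible prior there is $t_1\ge2$ such that, with positive probability, $N_j(t_1)\ge M\ln t_1$ and for all $t\ge t_1$ we have \eqref{eq:law} and $N_a(t)\le\Gamma_a\ln t$ for $a\notin\{j,\star\}$.
\end{lemma}

\paragraph{Prescribing the interaction between arms} An arm with a very small mean and a large feature vector gives almost no information until the parameter is about to make it the best arm. Such \emph{guards} act as walls in parameter space. We use them to confine the alternatives of the other arms to points of our choice.

\begin{lemma}\label{lem:emulate}
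Let the rewards be logistic or multiplicative, let $\epsilon>0$ and $n\geq 2$, and let $B$ be an $n\times n$ matrix with positive entries and unit diagonal. There is an instance with $2n+2$ arms in dimension $n+1$, including suboptimal arms $1,\dots,n$, with the following properties for every admissible prior. Put $\nu(t)=(\kappa_jN_j(t))_{j\le n}$ and $\rho=\Delta_1/\kappa_1$.
\begin{enumerate}
\item[(a)] Almost surely, $\nu_1(T)\le\widehat R(T)/\rho\le\nu_1(T)+(\epsilon+o(1))\ln T$.
\item[(b)] Almost surely, for all large $t$,
\begin{equation}\label{eq:B}
\min_i(B\nu(t))_i\ge\tfrac34\ln t,\qquad\text{and}\qquad (B\nu(t))_i\le\tfrac32\ln t\ \text{ if }K(t+1)=i\in\{1,\dots,n\}.
\end{equation}
\item[(c)] For each $j\le n$ there is $t_1\geq2$ such that, with positive probability, \eqref{eq:B} holds for all $t\ge t_1$ and $\nu_j(t_1)\ge4\nu_i(t_1)$ for all $i\ne j$.
\end{enumerate}
\end{lemma}

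\begin{proof}
Take $\theta=(-1,0)\in\R\times\R^n$, $x_\star=(1,0)$ and $x_a=(1+D_a,D_aq_a)$. Then $\cE\simeq\R^n$, and we are free to choose the score gaps $D_a>0$ and the vectors $q_a\in\R^n$.

For $j\le n$, let $q_j$ have $j$-th coordinate $1$ and $i$-th coordinate $-\sqrt{B_{ij}}$ for $i\ne j$. The standard basis vectors then satisfy $(q_j\cdot e_i)^2=B_{ij}$. Let $S$ be the simplex with vertices $e_1,\dots,e_n$ and $-(\xi,\dots,\xi)$. For small $\xi>0$, we have $q_j\cdot h\le1$ on $S$, with equality only at $e_j$. Since $0$ is interior to $S$, we can write $S=\{h:g_l\cdot h\le1\text{ for all }l\}$ with $n+1$ vectors $g_l$. The guards are $n+1$ further arms with $q_l=g_l/(1+\sigma)$, where $\sigma>0$.

For $i\le n$, the set $P_i$ contains $e_i$, where all other constraints are strict. In particular, arm $i$ is the unique best arm slightly beyond $e_i$. Moreover $P_i\subset(1+\sigma)S$, so $P_i$ shrinks to $\{e_i\}$ as $\sigma\to0$. We make the following choices in order.
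\begin{enumerate}
\item Take $\sigma$ so small that $(q_j\cdot h)^2\ge0.9B_{ij}$ for all $h\in P_i$ and $i,j\le n$.
\item Give all guards the same gap $D$. At $h=e_i$, guard $l$ has score $-1-D(1-q_l\cdot e_i)$, which tends to $-\infty$ linearly in $D$, and $\mu_l\le e^{-D}$. Its divergence at $e_i$ therefore tends to $0$, while $\Gamma_l$ stays bounded. Take $D$ so large that the guards contribute at most $0.05$ to each $\Phi_\eta(e_i)$ whenever $\eta_l\le2\Gamma_l$ for all $l$.
\item Take $D_1,\dots,D_n$ so small that, on $(1+\sigma)S$, the divergence of arm $j$ is between $0.9$ and $1.1$ times $\kappa_j(q_j\cdot h)^2$. Then decrease $D_1$ until $\sum_{a\ne1,\star}\Delta_a/\kappa_a\le\epsilon\rho$. Both steps are possible by \eqref{eq:taylor} in Appendix~\ref{app:tools}.
\end{enumerate}
Corollary~\ref{cor:local} gives (a). Whenever the guards satisfy $\eta_l(t)\le2\Gamma_l$, we have
\[
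0.81\,\frac{(B\nu(t))_i}{\ln t}\le I_i(\eta(t))\le1.1\,\frac{(B\nu(t))_i}{\ln t}+0.05 ,
\]
so \eqref{eq:law} with tolerance $0.05$ implies \eqref{eq:B}. Hence (b) follows from Lemma~\ref{lem:law}, and (c) follows from Lemma~\ref{lem:start} with $M$ large.
\end{proof}

Under \eqref{eq:B}, arm $i$ can be played only if $(B\nu)_i\le2(B\nu)_k$ for all $k$.

\paragraph{Proof of Theorem~\ref{thm:none}(i)} Take $n=3$, with indices modulo $3$, and for $b\ge17$ let
\[
(B\nu)_i=\nu_i+b\,\nu_{i+1}+\nu_{i-1}/4 .
\]
We work on the event of Lemma~\ref{lem:emulate}(c) with $j=1$.

All three arms are played infinitely often. Indeed, $(B\nu)_{i+1}\ge4(B\nu)_{i-1}-4b\nu_i$ and $(B\nu)_{i-1}\to\infty$. So if $\nu_i$ is bounded, then arm $i+1$ is eventually not played and $\nu_{i+1}$ is bounded. All three counts would then be bounded, contradicting \eqref{eq:B}.

Let $C_i$ be the condition $\nu_i\le\nu_{i+1}/4$. At time $t_1$, $C_3$ holds. Once $C_i$ holds, it persists up to the next $t$ with $K(t+1)=i$. At this time,
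\[
b\,\nu_{i+1}\le(B\nu)_i\le2(B\nu)_{i-1}\le2\nu_{i-1}+\tfrac{b+1}2\,\nu_{i+1},
\qquad\text{so}\qquad \nu_{i-1}\ge\tfrac{b-1}4\,\nu_{i+1}.
\]
This implies $C_{i+1}$, so the argument repeats cyclically forever. Each time it is applied with $i=2$,
\[
\tfrac34\ln t\le(B\nu)_1\le\nu_1+\tfrac{b+1}4\,\nu_3\le3\nu_1 .
\]
On the other hand, $b\nu_1\le\frac32\ln t$ whenever arm $3$ is played. By Lemma~\ref{lem:emulate}(a),
\[
\limsup\widehat R(T)/\ln T\ge\rho/4,\qquad \liminf\widehat R(T)/\ln T\le\big(\tfrac3{2b}+\epsilon\big)\rho ,
\]
and the lower limit is positive by \eqref{eq:B}. It remains to take $b$ large and $\epsilon$ small.

By L\'evy's zero--one law, there are finite histories given which the event of the theorem has probability arbitrarily close to one. After such a history the algorithm is TS started from the posterior, which is an admissible prior. Deleting finitely many rounds does not affect the event. \qed

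\paragraph{Proof of Theorem~\ref{thm:none}(ii)} Take $n=2$ and $B_{12}=B_{21}=8$. If $\nu_1>0$ and $\nu_2\le\nu_1/4$, then $(B\nu)_2\ge8\nu_1>2(B\nu)_1$. Under \eqref{eq:B}, arm $2$ is then never played again. By Lemma~\ref{lem:emulate}(c), the event $E_1$ that arm $2$ is played finitely often has positive probability. So does the event $E_2$ that arm $1$ is played finitely often.

Almost surely, $\liminf\widehat R(T)/\ln T\ge3\rho/4$ on $E_1$, and $\limsup\widehat R(T)/\ln T\le(\epsilon+\mathbf 1_{E_2^c})\rho$. As in part (i), for each $k$ some admissible prior gives $\bP(E_k)\ge1-\epsilon$. For $k=1$, Fatou's lemma gives $\liminf R(T)/\ln T\ge\frac34(1-\epsilon)\rho$. For $k=2$, Lemma~\ref{lem:law}(a) and the reverse Fatou lemma give $\limsup R(T)/\ln T\le2\epsilon\rho$. Take $r=2\epsilon\rho$ with $\epsilon$ small. \qed

\section{Conclusion}

The lower bound asks for the cheapest allocation that satisfies all constraints, whereas TS lets each arm answer for its own constraint. Among affine multiplicative models, these two rules agree on all instances exactly for rank-one tensors. The method of Trinh et al.\ therefore reaches its natural limit there. In general the second rule need not even select one allocation. We have not shown that the oscillation in Theorem~\ref{thm:none}(i) has probability one, or that it survives in expectation. The classification of models without an intercept also remains open.

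\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NIPS, 2011.

M. Abeille, A. Lazaric. Linear Thompson Sampling revisited. AISTATS, 2017.

S. Agrawal, N. Goyal. Further optimal regret bounds for Thompson Sampling. AISTATS, 2013a.

S. Agrawal, N. Goyal. Thompson Sampling for contextual bandits with linear payoffs. ICML, 2013b.

A. Bernard, A. El Kharroubi. R\'egulations d\'eterministes et stochastiques dans le premier orthant de $\R^n$. Stochastics and Stochastics Reports 34, 1991.

R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. NIPS, 2017.

R. Combes, A. Proutiere. Unimodal bandits: regret lower bounds and optimal algorithms. ICML, 2014.

L. Fan, P. Glynn. The typical behavior of bandit algorithms. Preprint, 2022.

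S. Filippi, O. Capp\'e, A. Garivier, C. Szepesv\'ari. Parametric bandits: the generalized linear case. NIPS, 2010.

A. Gopalan, S. Mannor, Y. Mansour. Thompson Sampling for complex online problems. ICML, 2014.

T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim. 35, 1997.

J. Honda, A. Takemura. Optimality of Thompson Sampling for Gaussian bandits depends on priors. AISTATS, 2014.

V. Kaibel, M. Wolff. Simple 0/1-polytopes. European J. Combin. 21, 2000.

S. Katariya, B. Kveton, C. Szepesv\'ari, C. Vernade, Z. Wen. Stochastic rank-1 bandits. AISTATS, 2017a.

S. Katariya, B. Kveton, C. Szepesv\'ari, C. Vernade, Z. Wen. Bernoulli rank-1 bandits for click feedback. IJCAI, 2017b.

E. Kaufmann, W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. JMLR 22, 2021.

E. Kaufmann, N. Korda, R. Munos. Thompson Sampling: an asymptotically optimal finite-time analysis. ALT, 2012.

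J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math. 12, 1960.

T. Lattimore, C. Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.

Y. Liu, V. Y. F. Tan, Y. Xu. Sampling allocation of LinUCB: optimal design limits in the small-gap regime. arXiv:2610.06213, 2026.

E. Mazumdar, A. Pacchiano, Y.-A. Ma, P. Bartlett, M. Jordan. On Thompson Sampling with Langevin algorithms. arXiv:2002.10002, 2020.

L. Shapley. Some topics in two-person games. Advances in Game Theory, 1964.

C. Trinh, E. Kaufmann, C. Vernade, R. Combes. Solving Bernoulli rank-one bandits with Unimodal Thompson Sampling. arXiv:1912.03074, 2019.

K. Wang. MINTS: Minimalist Thompson Sampling. arXiv:2606.01655, 2026.\par}

\appendix

\section{Useful Results}\label{app:tools}

Let $\hat\mu_a(t)$ be the empirical means and $Z_t=\sum_aN_a(t)\,\kl(\hat\mu_a(t),\mu_a)$. The first lemma is a weakened form of Theorem 7 of Kaufmann and Koolen (2021).

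\begin{lemma}\label{lem:KK}
There is a constant $C$, depending only on the number of arms, such that for every algorithm and every $x\ge1$,
\[
\bP\big(\exists t:\ Z_t>x+C\ln(x+\ln(3+t))\big)\le e^{-x}.
\]
\end{lemma}

\begin{lemma}\label{lem:count}
Let $X_1,\dots,X_k\in\{0,1\}$ be adapted, with conditional means $\bar X_s$ given the past. Then $\bP(\sum_s\bar X_s\ge2\sum_sX_s+2y)\le e^{-y}$.
\end{lemma}

\begin{proof}
Apply Markov's inequality to the supermartingale $\exp\sum_s(\bar X_s/2-X_s)$.
\end{proof}

\begin{lemma}\label{lem:basic}
(i) If $P_a\ne\emptyset$, the infimum defining $I_a$ is attained, and $I_a$ is concave and continuous. In particular, the feasible set is closed and convex.
(ii) If $\eta$ is feasible and $h\in\cE$ has $r:=\max_bq_b(h)\ge1$, then $\Phi_\eta(h)\ge r$.
\end{lemma}

\begin{proof}
(i) The function $\Phi_\eta$ depends only on the coordinates $x_b\cdot h$ with $\eta_b>0$, and is coercive in them. The image of the polyhedron $P_a$ in these coordinates is closed, so the infimum is attained. As an infimum of linear functions, $I_a$ is concave and upper semicontinuous. If $\eta^k\to\eta$, then eventually $\eta^k\ge(1-\epsilon)\eta$ and $I_a(\eta^k)\ge(1-\epsilon)I_a(\eta)$.

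(ii) The point $h/r$ lies in some $P_b$, and $\Phi_\eta(h)\ge r\Phi_\eta(h/r)$ by convexity.
\end{proof}

In all three models, $\kl(p,q)\ge(p-q)^2/2$. Finally, let $\iota>0$ be the Fisher information for the score. Taylor's formula gives, as $D_a\to0$,
\begin{equation}\label{eq:taylor}
\kl\big(\mu_a,m(z_a+sD_a)\big)=\kappa_as^2(1+O(D_a)),\qquad \frac{\Delta_a}{\kappa_a}=\frac{2m'(z_\star)}{\iota(z_\star)D_a}(1+O(D_a)),
\end{equation}
uniformly for bounded $s$ and for $z_\star$ in a compact subset of $J$.

\section{Proof of Lemmas~\ref{lem:law} and~\ref{lem:start}}\label{app:law}

\paragraph{Notation} Constants may depend on the instance and the prior, but not on the history. Let
\[
\ell_t(\lambda)=\sum_aN_a(t)\,\kl\big(\hat\mu_a(t),m(x_a\cdot\lambda)\big),\qquad U_t=\ell_t-\ln\pi-\inf_\Theta(\ell_t-\ln\pi).
\]
Both functions are convex and nonnegative, $\ell_t(\theta)=Z_t$, and $\Pi_t$ has density proportional to $e^{-U_t}$. The infimum lies between $-C$ and $Z_t+C$, so
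\begin{equation}\label{eq:U}
U_t(\lambda)\le\ell_t(\lambda)-\ln\pi(\lambda)+C,\qquad \ell_t(\lambda)+c\|\lambda\|^2\le U_t(\lambda)+Z_t+C.
\end{equation}
Let $\pi^\star_t$ be the probability under $\Pi_t$ that $\star$ is the best arm.

\paragraph{Main ingredients}

\begin{lemma}\label{lem:post}
(i) For $r\ge1$, $\Pi_t(U_t>r)\le Cr^de^{-r}$.
(ii) For every $\lambda\in\Theta$ and every neighborhood $O$ of $\lambda$, there is $c\in(0,1]$ such that for all $t$ and all $y\ge\max(1,Z_t)$,
\[
\Pi_t(O)\ge c\,y^{-d/2}\exp\big(-(1-c/\sqrt y)\,\ell_t(\lambda)\big).
\]
\end{lemma}

\begin{proof}
Let $v(r)$ be the volume of $\{U_t\le r\}$, and pick $\lambda_0$ with $U_t(\lambda_0)\le1/2$. For $r\ge1$, the homothety of center $\lambda_0$ and ratio $1/(2r)$ maps $\{U_t\le r\}$ into $\{U_t\le1\}$. Hence $v(r)\le(2r)^dv(1)$. It follows that $\int e^{-U_t}=\int_0^\infty v(s)e^{-s}ds$ lies between $v(1)/e$ and $Cv(1)$. Also $\int_{U_t>r}e^{-U_t}\le\int_r^\infty v(s)e^{-s}ds\le Cr^de^{-r}v(1)$, which proves (i).

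By \eqref{eq:U}, the points of $\{U_t\le1\}$ have norm at most $C\sqrt y$. For $\epsilon=c/\sqrt y$ with $c$ small, the set $(1-\epsilon)\lambda+\epsilon\{U_t\le1\}$ is therefore contained in $O$. It has volume $\epsilon^dv(1)$, and on it $U_t\le(1-\epsilon)U_t(\lambda)+1$. Now use \eqref{eq:U} and decrease $c$.
\end{proof}

\begin{lemma}\label{lem:crude}
Let $t$ exceed a suitable constant. If $Z_t\le2\ln t$, $U_t(\lambda(t+1))\le2\ln t$, $N_\star(t)\ge\ln^2t$ and $K(t+1)=a\ne\star$, then $N_a(t+1)\le\Gamma_a\ln t$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(t+1)$. By \eqref{eq:U}, $\ell_t(\lambda)\le5\ln t$. For every arm $b$,
\[
N_b(t)\big(m(x_b\cdot\lambda)-\mu_b\big)^2\le4\big(Z_t+\ell_t(\lambda)\big)\le28\ln t.
\]
Taking $b=\star$ gives $m(x_a\cdot\lambda)\ge m(x_\star\cdot\lambda)\ge\mu_a+\Delta_a/2$ for large $t$. Taking $b=a$ then gives $N_a(t)\le112\ln t/\Delta_a^2$.
\end{proof}

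\paragraph{Proof of Lemma~\ref{lem:law}(a)} Apply Lemma~\ref{lem:KK} with $x=\ln t+2\ln\ln t$. Outside an event of probability at most $1/(t\ln^2t)$, we have $\max_{s\le t}Z_s\le y:=\ln t+C\ln\ln t$. For large $t$, Lemma~\ref{lem:post}(ii) at $\theta$ then gives
\[
\pi^\star_s\ge c\,y^{-d/2}e^{-y+c\sqrt y}\ge4(\ln^2t)/t\qquad\text{for all }0\le s<t .
\]
By Lemma~\ref{lem:count}, this implies $N_\star(t)\ge\ln^2t$ except with probability $e^{-\ln^2t}$. Together with Lemma~\ref{lem:post}(i), this shows that the first three hypotheses of Lemma~\ref{lem:crude} fail with a probability that is summable in $t$. Take for $W$ the number of rounds in which they fail, plus a constant. \qed

\paragraph{Regular rounds} Given a constant $C_0$, call $t$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $Z_s\le\sqrt{\ln t}$ for $t/2\le s\le t$;
\item[(R2)] $U_t(\lambda(t+1))\le\ln t+\sqrt{\ln t}$;
\item[(R3)] $t-N_\star(t)\le C_0\ln t$;
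\item[(R4)] $\sum_{t/2\le s<t}(1-\pi^\star_s)\le2(t-N_\star(t))+4\ln t$.
\end{enumerate}
The next statement is deterministic.

\begin{lemma}\label{lem:regular}
For all $C_0,\epsilon>0$ there is $t_0$ such that, in every history, \eqref{eq:law} holds at every regular $t\ge t_0$.
\end{lemma}

\begin{proof}
Consider a sequence of histories with regular rounds $t\to\infty$ along which $\eta(t)\to\eta$. By (R3), compactness and continuity, it suffices to show that $\eta$ is feasible, and that $I_a(\eta)\le1$ if $K(t+1)=a\ne\star$ along the sequence.

Suppose that $\Phi_\eta(h)<1$ for some $h\in P_a$. After multiplying $h$ by a number slightly larger than $1$, we still have $\Phi_\eta(h)<1$ and $\theta+h\in\Theta$, and $a$ beats $\star$ in a neighborhood of $\theta+h$. With $\vartheta$ the natural parameter,
\[
\kl(\hat\mu,q)=\kl(\hat\mu,\mu)+\kl(\mu,q)+(\hat\mu-\mu)(\vartheta(\mu)-\vartheta(q)).
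\]
For $t/2\le s\le t$ and $b\ne\star$, we have $N_b(s)|\hat\mu_b(s)-\mu_b|\le\sqrt{2N_b(s)Z_s}=o(\ln t)$. Since $x_\star\cdot h=0$ and $N_b(s)\le N_b(t)$, we get $\ell_s(\theta+h)\le(\Phi_\eta(h)+o(1))\ln t$. Lemma~\ref{lem:post}(ii) gives $1-\pi_s^\star\ge t^{-\Phi_\eta(h)-o(1)}$, uniformly in $s$. This contradicts (R3) and (R4), so $\eta$ is feasible.

Now suppose that $K(t+1)=a$. By \eqref{eq:U}, (R1) and (R2), $\ell_t(\lambda(t+1))\le(1+o(1))\ln t$. As $N_\star(t)\sim t$, it follows that $x_\star\cdot\lambda(t+1)\to z_\star$. If $\eta_b>0$, then $\hat\mu_b(t)\to\mu_b$ and $x_b\cdot\lambda(t+1)$ stays in a compact subset of $J$. Pass to a subsequence along which these scores converge. The samples lie in the half-space $\{\lambda:x_a\cdot\lambda\ge x_\star\cdot\lambda\}$, whose linear images are closed. So some point $\theta+h$ of this half-space has exactly the limiting scores. It satisfies $h\in\cE$, $q_a(h)\ge1$ and $\Phi_\eta(h)\le1$. By Lemma~\ref{lem:basic}(ii), $\max_bq_b(h)=1$. Hence $h\in P_a$ and $I_a(\eta)\le1$.
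\end{proof}

\paragraph{Proof of Lemma~\ref{lem:law}(b)} Consider any algorithm that follows TS after round $\tau$. Let $A_\tau$ be the event that $Z_t\le\sqrt{\ln t}$ and (R2) hold for all $t\ge\tau$, and that (R4) holds for all $t\ge2\tau$. Apply Lemma~\ref{lem:KK} with $x=\frac12\sqrt{\ln\tau}$, Lemma~\ref{lem:post}(i), and Lemma~\ref{lem:count} with $y=2\ln t$. They show that $\bP(A_\tau)\to1$ as $\tau\to\infty$, uniformly over such algorithms.

For TS itself, part (a) shows that (R3) eventually holds with $C_0=1+\sum_a\Gamma_a$. So almost surely all large rounds are regular, and Lemma~\ref{lem:regular} applies. \qed

\paragraph{Proof of Lemma~\ref{lem:start}} For large $\tau$, consider the algorithm that plays $j$ for $\lceil2M\ln\tau\rceil$ rounds, plays $\star$ until round $\tau$, and then follows TS. On $A_\tau$, for all $t\ge\tau$,
\[
N_j(t)\le(\Gamma_j+2M+1)\ln t,\qquad N_a(t)\le\Gamma_a\ln t\quad(a\ne j,\star).
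\]
Indeed, these bounds hold at $t=\tau$. If they hold at $t$, then $N_\star(t)\ge\ln^2t$, and Lemma~\ref{lem:crude} extends them to $t+1$.

All rounds $t\ge t_1:=2\tau$ are therefore regular, with $C_0$ independent of $\tau$. By Lemma~\ref{lem:regular}, the required event has positive probability for this algorithm. Every posterior has full support, so each of its possible histories of length $\tau$ also has positive probability under TS. After round $\tau$ the two algorithms coincide. \qed

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

Fix an instance in $O_r$, with gaps $D_a=\delta c'(y_a)$, at which TS is optimal. Use the weights $w_a=\kappa_a\eta_a$, the matrix $H(w)=\sum_aw_aq_aq_a^\top$ and the norm $|h|=\max_a|q_a\cdot h|$. The set $\cW(c')$ is unchanged by rescaling $c'$, so it equals $\{w\geq0:h^\top H(w)h\ge|h|^2\text{ for all }h\}$. By \eqref{eq:taylor}, there is $\beta=1+O(r)\ge1$ such that
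\[
\beta^{-1}h^\top H(w)h\le\Phi_\eta(h)\le\beta\,h^\top H(w)h\qquad\text{whenever }|h|\le1 .
\]

\paragraph{Comparison with the quadratic problem} We record three consequences.
\begin{enumerate}
\item If $\eta$ is feasible, then $\beta w\in\cW(c')$. Indeed, if $|h|=1$, then $h$ or $-h$ lies in some $P_a$.
\item If $w\in\cW(c')$, then $\beta\eta$ is feasible. Indeed, $h\in P_a$ implies $|h|\ge1$, so $\Phi_\eta(h)\ge\Phi_\eta(h/|h|)\ge1/\beta$.
\item If $\eta$ is feasible and $I_a(\eta)=1$, then $q_a^\top H(w)^{-1}q_a\ge\beta^{-3}$. To see this, take $h\in P_a$ with $\Phi_\eta(h)=1$. By the first point and convexity,
\[
\beta^{-1}\le\frac{h^\top H(w)h}{|h|^2}\le\beta\,\Phi_\eta(h/|h|)\le\frac\beta{|h|}.
\]
Hence $|h|\le\beta^2$ and $h^\top H(w)h\le\beta^3$. Now apply the Cauchy--Schwarz inequality to $q_a\cdot h=1$.
\end{enumerate}

\paragraph{Total weight used by TS} Let $H_t=\sum_{a\ne\star}\kappa_aN_a(t)q_aq_a^\top$. By Lemma~\ref{lem:law} and the first point, almost surely $H_t$ is eventually invertible and $\ln\det H_t\le n\ln\ln t+O(1)$. By the third point, when $K(t+1)=a\ne\star$,
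\[
\ln\det H_{t+1}-\ln\det H_t=\ln\big(1+\kappa_aq_a^\top H_t^{-1}q_a\big)\ge(\beta^{-3}-o(1))\,\kappa_a/\ln t .
\]
Put $\omega_t=\ln t/\ln(t-1)-1$, so that $\sum_{t=3}^T\omega_t\sim\ln\ln T$. Summation by parts gives
\[
\sum_{t=2}^T\frac{N_a(t+1)-N_a(t)}{\ln t}=\sum_{t=3}^T\omega_t\eta_a(t)+O(1).
\]
Therefore the average $\bar\eta(T)=\sum_{t=3}^T\omega_t\eta(t)/\sum_{t=3}^T\omega_t$ satisfies $\limsup\sum_a\kappa_a\bar\eta_a(T)\le\beta^3n$ almost surely. Its limit points are feasible, because the feasible set is closed and convex.

Since TS is optimal, Fatou's lemma gives $\bE[\liminf\sum_a\Delta_a\bar\eta_a(T)]\le c^\star$. Hence some allocation attains $c^\star$ and has $\sum_aw_a\le\beta^3n$.

\paragraph{Conclusion} Let $r\to0$ and take a limit point $w$ of these bounded weights. Then $\sum_aw_a\le n$. Since $c'(y_a)/c(y_a)\to1$, each of $\cW(c')$ and $\cW(c)$ is mapped into the other by a factor $1+o(1)$. The first point gives $w\in\cW(c)$. By the second point, every $w'\in\cW(c)$ yields a feasible allocation after multiplication by $1+o(1)$. By \eqref{eq:taylor}, the cost $\sum_a\Delta_a\eta_a$ is proportional to $(1+o(1))\sum_aw_a/c(y_a)$. Hence $\sum_aw_a/c(y_a)\le\sum_aw'_a/c(y_a)$. \qed

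\section{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}

A $j$-dimensional polytope is \emph{simple} if each vertex has exactly $j$ neighbors. We use the theorem of Kaibel and Wolff (2000): a simple polytope whose vertices have coordinates in $\{0,1\}$ is a Cartesian product of simplices.

\paragraph{Extending a dominant basis} Let $F'$ be a facet of a $j$-dimensional face $F$, let $v$ be a vertex of $F'$, and let $e$ be a vertex of $F$ outside $F'$. Let $g$ be the linear form that vanishes on $F'-p_v$ and has $g(y_e)=1$. Suppose that a linear form $c$ satisfies $c(y_e)=0$ and $c(y_a)>0$ for all vertices $a\ne v,e$ of $F$, and that $b_1,\dots,b_{j-1}$ is a dominant basis of $F'$ for $c$.

Then $b_1,\dots,b_{j-1},e$ is a dominant basis of $F$ for $c+Mg$, for all large $M$. Indeed, nothing changes on $F'$. A vertex $a\ne e$ outside $F'$ has $\alpha_{aj}=g(y_a)>0$, and for large $M$,
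\[
\big(c(y_a)+M\alpha_{aj}\big)^2-M^2\alpha_{aj}^2\ \ge\ 2M\alpha_{aj}\,c(y_a)\ >\ \sum_{k<j}\alpha_{ak}^2c_k^2 .
\]

\paragraph{Defects propagate upward} Suppose that the facet $F'$ of $F$ is defective, with vertex $v$ and form $c$. The defining inequalities are strict, so we may perturb $c$. Let $g\neq0$ vanish on $F'-p_v$ and be nonnegative on $F-p_v$. For the vertices $a$ of $F$ outside $F'$, the points $y_a/g(y_a)$ are distinct, because no three vertices are collinear. Their differences lie in the span of $F'-p_v$. After a small perturbation, any linear extension of $c$ therefore has a unique minimizer $e$ among them.

Subtract a multiple of $g$ from the extension so that $c(y_e)=0$. The previous paragraph applies, and \eqref{eq:defect} still holds at the same vertex of $F'$. So $F$ is defective. Consequently, if $Q$ is not defective, then none of its faces is.

\paragraph{Faces without defect} Assume that no face is defective. We show by induction on $j\ge1$ that every $j$-dimensional face $F$ is simple and has $0/1$ vertices in some affine coordinates. Applied to $Q$, the theorem of Kaibel and Wolff then finishes the proof. The case $j=1$ is clear, so let $j\ge2$.

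Take any facet $F'$ of $F$, any vertex $v$ of $F'$, and any neighbor $e$ of $v$ in $F\setminus F'$. By induction $F'$ is simple. The neighbors $b_1,\dots,b_{j-1}$ of $v$ in $F'$ thus give a basis in which the remaining vertices of $F'$ have nonnegative coordinates, at least two of them nonzero. This basis is dominant for every form that is positive on the $y_{b_k}$.

Let $c\ge0$ on $F-p_v$ vanish exactly on the edge from $v$ to $e$. By the first paragraph, and since $F$ is not defective, every vertex $a$ of $F$ satisfies
\begin{equation}\label{eq:key}
(\alpha_{aj}^2-\alpha_{aj})M+\sum_{k<j}(\alpha_{ak}^2-\alpha_{ak})c_k\le0\qquad\text{for all large }M.
\end{equation}
Hence $\alpha_{aj}\le1$. In other words, every edge of $F$ that leaves $F'$ ends at maximal distance from the hyperplane of $F'$.

Consider a vertex at the smallest positive distance from this hyperplane. It has a neighbor at a smaller distance, which must lie in $F'$. So the vertex is at maximal distance. Since $F'$ was arbitrary, every facet of $F$ is the zero set in $F$ of an affine function with values in $\{0,1\}$ on the vertices of $F$. In particular $\alpha_{aj}\in\{0,1\}$.

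Fix $k<j$. The facet of $F'$ that contains $v$ and all $b_l$ with $l\ne k$ lies in exactly one other facet of $F$, and that facet does not contain $b_k$. Let $g_k$ be its $0/1$ function, viewed as a linear form in $y$. Then
\[
g_k(y_a)=\alpha_{ak}+\alpha_{aj}\,g_k(y_e),
\]
so $\alpha_{ak}$ is an integer. Every term in \eqref{eq:key} is therefore nonnegative, hence zero, and all $\alpha_{ak}$ lie in $\{0,1\}$.

Thus $F$ has $0/1$ vertices in these coordinates, and the cone generated by $F-p_v$ is generated by the $j$ basis vectors. So $v$ has exactly $j$ neighbors in $F$. Every vertex of $F$ can play the role of $v$, so $F$ is simple. \qed

\end{document}
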